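# Sharp Limits of Mesh Adaptivity for Discontinuous Galerkin Approximation of Transient Convection-Diffusion Control Problems with Interior Layers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much local refinement can achieve for a control constrained transient convection-diffusion problem in the plane. The discretization is the upwind symmetric interior penalty method of degree $r\ge1$ on one spatial mesh, with backward Euler in time. We assume that the state or the adjoint has an interior layer along a streamline and that the limit solution satisfies the boundary conditions. We also assume that the mesh edges are transversal to the flow near one point of the layer, which for newest vertex bisection excludes only finitely many flow directions.

On every such shape-regular mesh with $N$ triangles, the $L^2(0,T;L^2)$ error is at least $cN^{-2r/(4r+1)}-\varepsilon^{1/4}$ and the energy error is at least $cN^{-r/(2r+1)}-\varepsilon^{1/4}$, where $\varepsilon$ is the diffusion parameter. Meshes constructed a priori attain the energy exponent for all piecewise smooth limit solutions, and the $L^2$ exponent in an explicit example. Best approximation reaches the exponent $1/2$. Hence no marking strategy recovers the rate of best approximation uniformly in $\varepsilon$.

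## 1 Introduction

Control problems for convection-diffusion equations describe, for instance, the steering of a pollutant carried by a flow. When diffusion is small, the state and the adjoint develop thin layers. Adaptive meshes are used in the hope of reaching a given accuracy with no more unknowns than are needed to represent these layers.

Discontinuous Galerkin (DG) methods for such control problems are analyzed in [1, 14]. Yücel, Stoll and Benner [22] derived a posteriori bounds in $L^2(0,T;L^2(\Omega))$ for the transient problem and used them to refine one spatial mesh for all time steps. Their experiments show a gain over uniform refinement, but leave open how large the gain can be. Estimators for the state equation that account for small diffusion are given in [5, 19].

For elliptic problems, adaptive methods converge at the rate of best approximation, up to data oscillation [2, 3, 17]. Optimality theory now covers inf-sup stable problems [9] and the heat equation [10]. Less is known when convection dominates. Erath and Praetorius [8] proved asymptotically optimal rates for SUPG, with constants that depend on the Péclet number. For pure transport, Dahmen and Stevenson [7] proved error reduction in one dimension and partial results in several. Error reduction can also be delayed until boundary layers are resolved [6]. Smearing of discontinuities and loss of order are classical on uniform and quasi-uniform meshes [4, 11, 12, 16, 18]. We know of no published lower bound that covers all locally refined meshes of a bisection family.

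We prove such a bound for solutions with a layer along a streamline, under the assumptions of Section 2. While the error exceeds a multiple of $\varepsilon^{1/4}$, which is the $L^2$ size of the layer, and the time step is small, the rates are as follows.

| | degree $r$ | $r=1$ | attained for |
|---|---|---|---|
| approximation, both norms | $N^{-1/2}$ | $N^{-1/2}$ | piecewise smooth limits |
| DG on the best mesh, $L^2$ | $N^{-2r/(4r+1)}$ | $N^{-2/5}$ | Example 1, $\varepsilon\le N^{-2}$ |
| DG on the best mesh, energy | $N^{-r/(2r+1)}$ | $N^{-1/3}$ | piecewise smooth limits |

The lower bounds rest on two facts. Keeping a layer within a width $W\ge 1/N$ costs numerical dissipation of order $(NW)^{-2r}$, up to a term of order $W$. The dissipation of a time average of the discrete solution is in turn bounded by the first power of the $L^2$ error.

The meshes that attain the bounds are refined along $r+1$ neighbouring streamlines, the knots of a spline that replaces the jump. In the $L^2$ construction, coarse elements away from the layer are useful, because they spread out the mass that leaks through it. The energy upper bound uses the projection argument of Johnson and Pitkäranta [11]. The $L^2$ upper bound uses a discrete version of Saint-Venant's principle [20], proved by hole filling [21].

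Section 2 describes the problem and the scheme. The lower bounds are proved in Section 3 and the energy upper bound in Section 4. Section 5 contains two examples, which show the sharpness of the $L^2$ exponent and the consequence for adaptive algorithms.

## 2 The optimal control problem and its approximation

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon and $Q=\Omega\times(0,T)$. The norms of $L^2(\Omega)$ and $L^2(Q)$ are $\|\cdot\|$ and $\|\cdot\|_Q$. Constants in $\lesssim$ are independent of $\varepsilon$, of the time grid, and of the mesh apart from its shape regularity and condition (M) below. They may depend on $r$ and on the fixed data.

For $0<\varepsilon\le1$ and $\alpha>0$ we minimize

$$\tfrac12\|y-y_d\|_Q^2+\tfrac\alpha2\|u-u_d\|_Q^2+R_\delta(u)\tag{1}$$

subject to

$$\partial_ty-\varepsilon\Delta y+\beta\cdot\nabla y=f+u,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0.\tag{2}$$

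Here $\beta\in W^{1,\infty}(\Omega)^2$ and $\nabla\cdot\beta=0$. As in [22], the constant bounds $u_a\le u\le u_b$ are either imposed or penalized. Thus $R_0$ is the indicator function of the admissible set, and $R_\delta(u)=\frac1{2\delta}\|\operatorname{dist}(u,[u_a,u_b])\|_Q^2$ for $\delta>0$. We fix $\delta\ge0$.

Write $\mathcal L=\partial_t+\beta\cdot\nabla$. The optimal triple $(y,p,u)$ is characterized by (2), the adjoint equation $-\mathcal Lp-\varepsilon\Delta p=y-y_d$ with zero boundary and final values, and

$$(\alpha(u-u_d)+p,v-u)_Q+R_\delta(v)-R_\delta(u)\ge0\qquad\forall v\in L^2(Q).\tag{3}$$

The following assumptions describe an interior layer. We write $H$ for the Heaviside function.

**(i)** There is $\psi\in C^2(\mathbb R^2)$ with $\beta\cdot\nabla\psi=0$ in $\Omega$ and $\nabla\psi\ne0$ on $\Sigma=\{x\in\overline\Omega:\psi=0\}$.

**(ii)** There are functions, independent of $\varepsilon$,
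$$y^0=y^R+H(\psi)y^J,\qquad p^0=p^R+H(\psi)p^J,\qquad u^0\in L^2(Q).$$
The four amplitudes are Lipschitz on $\overline Q$, have continuous time derivatives, and vanish on $\partial\Omega$. Moreover $y^R(0)=y_0$, $y^J(0)=0$ and $p^R(T)=p^J(T)=0$.

**(iii)** The function $u_d\in L^2(Q)$ is independent of $\varepsilon$, the pair $(u^0,p^0)$ satisfies (3), and
$$\|\mathcal Ly^0-f-u^0\|_Q+\|\mathcal Lp^0+y^0-y_d\|_Q\lesssim\varepsilon^{1/4}.$$

**(iv)** At some $x_*\in\Sigma\cap\Omega$, one of $y^J(x_*,\cdot)$ and $p^J(x_*,\cdot)$ is not identically zero.

For data independent of $\varepsilon$, (iii) says that $(y^0,p^0,u^0)$ solves the optimality system without diffusion. By (i),

$$|\{x\in\Omega:|\psi-c|\le s\}|\lesssim s\qquad\text{for all small }|c|\text{ and all }s>0.\tag{4}$$

### 2.1 Discontinuous Galerkin scheme

Let $\mathcal T$ be a conforming shape-regular mesh of $N$ triangles $K$ with edges $E$. Their diameters are $h_K$ and $h_E$. Let $V_h$ be the space of discontinuous piecewise polynomials of degree $r\ge1$, and $\Pi$ the $L^2$ projection onto it. With the usual jumps and averages, put $a_h=\varepsilon d_h+c_h$, where

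$$d_h(v,\chi)=(\nabla_hv,\nabla_h\chi)-\sum_E\int_E\Big(\{\nabla v\}\cdot[\![\chi]\!]+\{\nabla\chi\}\cdot[\![v]\!]-\frac\sigma{h_E}[\![v]\!]\cdot[\![\chi]\!]\Big),$$

$$\begin{aligned}c_h(v,\chi)&=(\beta\cdot\nabla_hv,\chi)+\sum_K\int_{\partial K^-}\beta\cdot n\,(v^e-v)\chi\\&=-(v,\beta\cdot\nabla_h\chi)+\sum_E\int_Ev^{\rm up}\,\beta\cdot[\![\chi]\!].\end{aligned}\tag{5}$$

Here $\partial K^-$ is the inflow boundary of $K$. The exterior trace $v^e$ and the upwind trace $v^{\rm up}$ are zero on the inflow part of $\partial\Omega$. Transposing $a_h$ amounts to replacing $\beta$ by $-\beta$. Define

$$\|v\|_{1,h}^2=\|\nabla_hv\|^2+\sum_Eh_E^{-1}\|[\![v]\!]\|_E^2,\qquad|v|_h^2=\varepsilon\|v\|_{1,h}^2+\sum_E\int_E|\beta\cdot n|\,|[\![v]\!]|^2.$$

The penalty $\sigma$ is fixed and large enough that, on $V_h$,

$$a_h(v,v)\gtrsim|v|_h^2,\qquad|d_h(v,\chi)|\lesssim\|v\|_{1,h}\|\chi\|_{1,h}.$$

Let $0=t_0<\dots<t_M=T$, $I_n=(t_{n-1},t_n]$, $k_n=|I_n|$ and $k=\max k_n$. The discrete functions $Y,P,U$ are constant on each $I_n$ with values in $V_h$. For all $v\in V_h$ they satisfy

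$$\begin{aligned}(Y_n-Y_{n-1},v)+k_na_h(Y_n,v)&=\int_{I_n}(f+U,v)\,dt,&Y_0&=\Pi y_0,\\(P_n-P_{n+1},v)+k_na_h(v,P_n)&=\int_{I_n}(Y-y_d,v)\,dt,&P_{M+1}&=0,\end{aligned}\tag{6}$$

and $(U,P)$ satisfies (3) for all discrete controls. For $r=1$ this is the scheme of [22] with control on all of $\Omega$, except that we average the data over $I_n$.

We use the standard stability estimate, obtained by testing with $e_n$. If $(e_n-e_{n-1},v)+k_na_h(e_n,v)\le k_n(a_n\|v\|+b_n|v|_h)$ for all $v\in V_h$, then

$$\max_n\|e_n\|^2+\sum_nk_n|e_n|_h^2\lesssim\|e_0\|^2+\sum_nk_n(a_n^2+b_n^2).\tag{7}$$

The $L^2$ error and the energy error are

$$\mathrm{err}_0=\|y-Y\|_Q+\|p-P\|_Q+\|u-U\|_Q,$$
$$\mathrm{err}_1=\mathrm{err}_0+\Big(\int_0^T|y-Y|_h^2+|p-P|_h^2\,dt\Big)^{1/2}.$$

The lower bounds concern meshes that are not fitted to the flow.

**(M)** For a fixed $\gamma>0$ and a fixed ball $B$ around $x_*$, every edge meeting $B$ satisfies $|\beta(x_*)\cdot n_E|\ge\gamma$.

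Newest vertex bisection (NVB) produces only four edge directions in each initial triangle. So (M) holds for all NVB refinements of a mesh $\mathcal T_0$, unless $\beta(x_*)$ is zero or has one of finitely many directions. If the jump and $\beta$ are nonzero along a curved arc of $\Sigma$, a suitable $x_*$ always exists.

### 2.2 Comparison with the limit problem

Both the continuous and the discrete problem have the form

$$\hat y=\mathcal S(f+\hat u)+z_0,\qquad\hat p=\mathcal S^*(\hat y-y_d),$$

with (3) posed on a closed subspace $X\subset L^2(Q)$. Here $\mathcal S$ is linear, $\|\mathcal S\|\lesssim1$ on $L^2(Q)$, and $z_0$ accounts for the initial value. The next lemma is the usual decoupling argument.

**Lemma 2.1.** *Let $y'=\mathcal S(f+u^0)+z_0$, $p'=\mathcal S^*(y^0-y_d)$ and $\lambda=\alpha(u^0-u_d)+p^0$. If $\tilde u\in X$ and $R_\delta(\tilde u)\le R_\delta(u^0)$, then*

$$\begin{aligned}&\|\hat y-y^0\|_Q+\|\hat p-p^0\|_Q+\|\hat u-u^0\|_Q\\&\qquad\lesssim\|y'-y^0\|_Q+\|p'-p^0\|_Q+\|\tilde u-u^0\|_Q+|(\lambda,\tilde u-u^0)_Q|^{1/2}.\end{aligned}$$

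**Proof.** Test the inequality for $\hat u$ with $\tilde u$ and the one for $u^0$ with $\hat u$. Adding gives

$$\alpha\|\hat u-u^0\|_Q^2\le(\alpha(\hat u-u^0)+\hat p-p^0+\lambda,\tilde u-u^0)_Q+(\hat p-p^0,u^0-\hat u)_Q.$$

Furthermore $\|\hat p-p'\|_Q\lesssim\|\hat y-y^0\|_Q$ and

$$(\hat p-p',u^0-\hat u)_Q=-\|\hat y-y^0\|_Q^2+(\hat y-y^0,y'-y^0)_Q.$$

Young's inequality completes the proof. ∎

Let $S$ be the primitive of the cardinal B-spline of degree $r-1$. It is a $C^{r-1}$ spline of degree $r$ with knots $0,\dots,r$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[r,\infty)$. For $0<w\le1$ put

$$y_w=y^R+S(\psi/w)\,y^J,$$

and define $p_w$ likewise. Since $\mathcal Ly_w=\mathcal Ly^R+S(\psi/w)\mathcal Ly^J$, (4) gives

$$\|y_w-y^0\|_Q+\|\mathcal L(y_w-y^0)\|_Q\lesssim w^{1/2},\qquad\|\nabla y_w(t)\|\lesssim w^{-1/2}.\tag{8}$$

**Lemma 2.2.** *Under (i)–(iii),*

$$\|y-y^0\|_Q+\|p-p^0\|_Q+\|u-u^0\|_Q+\varepsilon^{1/2}(\|\nabla y\|_Q+\|\nabla p\|_Q)\lesssim\varepsilon^{1/4}.$$

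**Proof.** Take $w=\sqrt\varepsilon$ and let $z$ solve (2) with a right-hand side $g$. Testing the equation for $z-y_w$ with $z-y_w$ and using (8) gives

$$\|z-y^0\|_Q+\varepsilon^{1/2}\|\nabla z\|_Q\lesssim\|g-\mathcal Ly^0\|_Q+\varepsilon^{1/4}.$$

The adjoint equation has the analogous bound. Apply these bounds to $y'$ and $p'$, use Lemma 2.1 with $\tilde u=u^0$, and then apply them to $y$ and $p$. ∎

## 3 Lower error estimates

For $v\in V_h$ and an interior edge $E=K\cap K'$, let $q_E=v|_K-v|_{K'}$, viewed as a polynomial on $\mathbb R^2$. Put

$$j_E=\max_{|\kappa|\le r}h_E^{|\kappa|}\|\partial^\kappa q_E\|_{L^\infty(E)}.$$

By Taylor's formula,

$$|q_E(x)|\lesssim\big(1+\operatorname{dist}(x,E)/h_E\big)^rj_E.\tag{9}$$

Let $|v|_{h,K}^2$ be the part of $|v|_h^2$ that comes from the edges of $K$ and from the gradients on $K$ and its neighbours. We first show that, for a discrete solution, the dissipation controls the jumps of all derivatives across a transversal edge.

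**Lemma 3.1.** *Let $\varepsilon\ge0$, and let $a_h(v,\chi)=(G,\chi)$ for all $\chi\in V_h$ supported in $K\cup K'$. Suppose that $\beta_E=\beta(x_E)$ satisfies $|\beta_E\cdot n_E|\ge\gamma/2$ for some $x_E\in E$. Then*

$$h_Ej_E^2+h_E\|\beta_E\cdot\nabla_hv\|_{K\cup K'}^2\lesssim|v|_{h,K}^2+|v|_{h,K'}^2+h_E\big(\|G\|_{K\cup K'}^2+\|v\|_{K\cup K'}^2\big).$$

**Proof.** Let $\chi=\beta_E\cdot\nabla v$ on $K$ and $\chi=0$ elsewhere. If $h_K\le\varepsilon$, then $h_K\|\chi\|^2\lesssim\varepsilon\|\nabla v\|_K^2$. Otherwise test the equation with $\chi$. Inverse inequalities and $|\beta-\beta_E|\lesssim h_K$ give

$$\|\chi\|\lesssim\|G\|_K+\|v\|_K+\big(h_K^{-1/2}+\varepsilon^{1/2}h_K^{-1}\big)|v|_{h,K}.$$

The same argument applies on $K'$. This bounds the second term.

We have $|\beta\cdot n_E|\ge\gamma/4$ on a subsegment of $E$ of length $\gtrsim h_E$. Hence $\|q_E\|_{L^\infty(E)}\lesssim h_E^{-1/2}|v|_{h,K}$. Integrate from $E$ in the direction $\beta_E$ and use the equivalence of norms on polynomials. On the parallelogram $E+[0,h_E]\beta_E$ we obtain

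$$|q_E|\lesssim h_E^{-1/2}|v|_{h,K}+\|\beta_E\cdot\nabla_hv\|_{K\cup K'}.$$

This parallelogram contains a disc of radius $\gtrsim h_E$, so $j_E$ obeys the same bound. ∎

Next we bound from below the dissipation that a thin layer causes.

**Lemma 3.2.** *Assume (i) and (M). Let $v^0=a+H(\psi)b$, with $a,b$ Lipschitz and $b(x_*)\ne0$. There are $c_0,W_0>0$ with the following property. Suppose that $v\in V_h$ satisfies $a_h(v,\chi)=(G,\chi)$ on $V_h$, that $\|v\|+\|G\|\lesssim1$, and that $\|v-v^0\|^2\le c_0W$ with $0<W\le W_0$. Then*

$$\big(|v|_h^2+W\big)\big(NW+(NW)^{2r}\big)\gtrsim1.\tag{10}$$

**Proof.** Choose orthonormal coordinates $(s,z)$ at $x_*$, with the $s$-axis parallel to $\beta(x_*)$. Near $x_*$, the curve $\Sigma$ is a graph $z=\zeta(s)$, $|s|\le s_0$, with $\zeta'(0)=0$. Consider the segments

$$\ell_s=\{(s,z):|z-\zeta(s)|\le W\}.$$

For small $s_0$ and $W_0$, they lie in $B\cap\Omega$ and Lemma 3.1 applies to every edge that they meet. By (M), the slopes of these edges are bounded away from zero, and we may assume that $|\zeta'|$ is less than half of that bound. Hence

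$$|\{s:\ell_s\cap E\ne\emptyset\}|\lesssim\min(h_E,W).\tag{11}$$

On $\ell_s$, the function $v^0$ is, up to $O(W)$, a step at the midpoint with height bounded away from zero. Its $L^2(\ell_s)$ distance from the polynomials of degree $r$ is therefore at least $c_1W^{1/2}$.

Call $s$ *good* if $\|v-v^0\|_{L^2(\ell_s)}\le\frac12c_1W^{1/2}$ and $\ell_s$ meets no edge shorter than $s_0/(6N)$. For small $c_0$, Chebyshev's inequality shows that the first condition fails on a set of measure at most $s_0/2$. So does the second, because there are at most $3N$ edges. Thus the good values have measure at least $s_0$.

For almost every good $s$, compare $v$ on $\ell_s$ with the polynomial of its first piece. By (9),

$$1\lesssim\sum_{E\cap\ell_s\ne\emptyset}\max(1,W/h_E)^r\,j_E.$$

Integrate over the good $s$, and use (11) and the Cauchy–Schwarz inequality:

$$1\lesssim\Big(\sum_E\min(h_E,W)\,j_E^2\Big)\Big(\sum_E\min(h_E,W)\max(1,W/h_E)^{2r}\Big).$$

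Both sums run over the edges met by good segments. By Lemma 3.1, the first is $\lesssim|v|_h^2+W$. In the second, an edge with $h_E\ge W$ contributes $W$. Any other edge contributes $W^{2r}h_E^{1-2r}\lesssim W^{2r}N^{2r-1}$. This proves (10). ∎

Averaging in time reduces the control problem to this stationary situation. Put $\eta_i=\mathrm{err}_i+\varepsilon^{1/4}$ for $i=0,1$.

**Lemma 3.3.** *Assume (i)–(iii) and $y^J(x_*,\cdot)\not\equiv0$. There is a fixed $v^0$ as in Lemma 3.2 with the following property. Whenever $\eta_0$ is small enough, there are $v\in V_h$ and $G\in L^2(\Omega)$ with $a_h(v,\cdot)=(G,\cdot)$ on $V_h$ and*

$$\|v\|+\|G\|\lesssim1,\qquad\|v-v^0\|\lesssim\eta_0,\qquad|v|_h^2\lesssim\min(\eta_0,\eta_1^2).$$

**Proof.** Since $y^J(x_*,0)=0$, there is $t_*\in(0,T)$ at which both $y^J(x_*,\cdot)$ and its derivative are nonzero. In particular $\partial_ty^0(t_*)\ne0$ in $L^2(\Omega)$. Choose an open interval $J\ni t_*$ in $(0,T)$ on which $y^J(x_*,\cdot)$ has one sign and $t\mapsto(y^0(t),\partial_ty^0(t_*))$ has derivative at least $c>0$. As $Y$ is piecewise constant in time, Lemma 2.2 gives

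$$\sum_n|I_n\cap J|^3\lesssim\|y^0-Y\|_Q^2\lesssim\eta_0^2.$$

Fix a nonzero $\theta\in C_c^\infty(J)$ with $\theta\ge0$, and put $\tilde\theta=\theta(t_{n-1})$ on $I_n$. For small $\eta_0$, every $\overline{I_n}$ that meets $\operatorname{supp}\theta$ lies in $J$. Hence $\|\theta-\tilde\theta\|_{L^2(0,T)}\lesssim\eta_0$. Define

$$v=\int_0^T\tilde\theta\,Y\,dt,\qquad G=\int_0^T\big(\tilde\theta(f+U)+\theta'Y\big)dt,$$
$$v^0=\int_0^T\theta y^0\,dt,\qquad G^0=\int_0^T\big(\theta\,\mathcal Ly^0+\theta'y^0\big)dt=\beta\cdot\nabla v^0.$$

Multiplying the first equation of (6) by $\theta(t_{n-1})$ and summing by parts gives $a_h(v,\cdot)=(G,\cdot)$. By (iii) and Lemma 2.2,

$$\|v-v^0\|+\|G-G^0\|\lesssim\eta_0.$$

Moreover $(G^0,v^0)=0$. Indeed, this holds with $y_w$ in place of $y^0$, because $y_w$ vanishes on $\partial\Omega$ and $\nabla\cdot\beta=0$, and (8) allows us to let $w\to0$. Therefore

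$$|v|_h^2\lesssim a_h(v,v)=(G,v)-(G^0,v^0)\lesssim\eta_0.$$

Finally, $|v|_h^2\lesssim\int_0^T|Y|_h^2\,dt\lesssim\mathrm{err}_1^2+\varepsilon\|\nabla y\|_Q^2\lesssim\eta_1^2$. ∎

**Theorem 3.4.** *Assume (i)–(iv). For every $\varepsilon\in(0,1]$, every time grid, and every shape-regular mesh of $N$ triangles that satisfies (M),*

$$\mathrm{err}_0+\varepsilon^{1/4}\gtrsim N^{-\frac{2r}{4r+1}},\qquad\mathrm{err}_1+\varepsilon^{1/4}\gtrsim N^{-\frac r{2r+1}}.$$

**Proof.** We may assume that $\eta_0$ is small, since otherwise both claims are trivial. Suppose first that $y^J(x_*,\cdot)\not\equiv0$. By Lemma 3.3, we can apply Lemma 3.2 with $W=C\eta_0^2$. The first factor in (10) is $\lesssim\eta_0$, hence small, so $NW\ge1$. Thus

$$1\lesssim\min(\eta_0,\eta_1^2)\,(N\eta_0^2)^{2r}.$$

Since $\eta_0\le\eta_1$, we get $1\lesssim N^{2r}\eta_0^{4r+1}$ and $1\lesssim N^{2r}\eta_1^{4r+2}$.

If instead $p^J(x_*,\cdot)\not\equiv0$, reverse time and the flow. The same argument then applies to $P$, with source $Y-y_d$. ∎

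In particular, an $L^2$ error of order $\varepsilon^{1/4}$ requires $N\gtrsim\varepsilon^{-1/2-1/(8r)}$. An energy error of that order requires $N\gtrsim\varepsilon^{-1/2-1/(4r)}$.

## 4 Upper error estimates

In this section we also assume:

**(v)** The function $\psi$ and the four amplitudes are of class $C^{r+1}$ up to the boundary, and $u_d=u^R+H(\psi)u^J$ with $u^R,u^J$ Lipschitz on $\overline Q$.

We use the closure estimate for planar NVB [2, 13]. In any sequence of refinements of $\mathcal T_0$, the number of triangles added is at most $C(\mathcal T_0)$ times the total number marked.

**Lemma 4.1.** *Let $w$ be small and $0<h_*\le w$. There is an NVB refinement of $\mathcal T_0$ with $N\lesssim1/h_*$ such that $h_K\le\sqrt w$ for all $K$, and $h_K\le h_*$ whenever $K$ meets one of the curves $\{\psi=iw\}$, $i=0,\dots,r$. On this mesh, $\xi=y_w(t)-\Pi y_w(t)$ satisfies*

$$\|\xi\|^2+\sum_K\|\xi\|_{\partial K}^2\lesssim(h_*/w)^{2r}+w.$$

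**Proof.** Repeatedly mark the triangles that violate a size condition. By (4), only $O(2^{\ell/2})$ triangles of generation $\ell$ meet the curves. So $O(1/w+1/h_*)$ triangles are marked in all, and $N\lesssim1/h_*$.

It suffices to bound $\sum_Kh_K\|\xi\|_{L^\infty(K)}^2$. There are three kinds of triangles.

* If $K$ meets a curve, then $\|y_w\|_{W^{r,\infty}}\lesssim w^{-r}$ gives $|\xi|\lesssim(h_*/w)^r$. The diameters of these triangles sum to at most $Nh_*\lesssim1$.
* If $K$ lies between two curves, then $h_K\lesssim w$ by (i) and shape regularity. Since $S^{(r+1)}=0$ there, $|D^{r+1}y_w|\lesssim w^{-r}$, and so $|\xi|\lesssim h_K$. These triangles contribute $O(w^2)$.
* On the remaining triangles $|\xi|\lesssim h_K^2$. They contribute $O(w^{3/2})$. ∎

**Lemma 4.2.** *Take this mesh with $h_*=w^{1+1/(2r)}$, and let $\varepsilon\le w^2$. If $Z$ solves the first equation of (6) with a source $g$ in place of $f+U$, then*

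$$\|Z-y^0\|_Q+\Big(\int_0^T|Z|_h^2\,dt\Big)^{1/2}\lesssim\|g-\mathcal Ly^0\|_Q+\sqrt w+k.$$

*The analogous estimate holds for the adjoint equation.*

**Proof.** Put $\xi_n=(1-\Pi)y_w(t_n)$ and $e_n=Z_n-\Pi y_w(t_n)$. Then $e_0=0$ and

$$\begin{aligned}&(e_n-e_{n-1},v)+k_na_h(e_n,v)\\&\qquad=\int_{I_n}(\varrho,v)\,dt+k_nc_h(\xi_n,v)-k_n\varepsilon d_h(\Pi y_w(t_n),v),\end{aligned}\tag{12}$$

where $\varrho=g-\mathcal Ly_w+\beta\cdot\nabla(y_w-y_w(t_n))$ on $I_n$. The function $\beta\cdot\nabla y_w$ is Lipschitz in time, uniformly in $w$. Hence

$$\|\varrho\|_Q\lesssim\|g-\mathcal Ly^0\|_Q+\sqrt w+k.$$

Since $\xi_n\perp V_h$, we may subtract the elementwise mean from $\beta$ in the volume term of the second form of (5). An inverse inequality and Lemma 4.1 then give

$$|c_h(\xi_n,v)|\lesssim\sqrt w\,(\|v\|+|v|_h).$$

Also $\varepsilon\|\Pi y_w\|_{1,h}^2\lesssim\varepsilon\|\nabla y_w\|^2\lesssim w$. This bounds the last term of (12), and with Lemma 4.1 it gives $|\Pi y_w|_h^2\lesssim w$. Now apply (7) and (8). ∎

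**Theorem 4.3.** *Assume (i)–(iii) and (v). Let $N\ge\#\mathcal T_0$ and $\varepsilon\in(0,1]$.*

*(a) On some NVB refinement with at most $N$ triangles, the solution of (6) satisfies*
$$\mathrm{err}_1\lesssim N^{-\frac r{2r+1}}+\varepsilon^{1/4}+k.$$

*(b) On some NVB refinement with at most $N$ triangles, there are discrete functions whose distance from $(y,p,u)$, measured as in $\mathrm{err}_1$, is $\lesssim N^{-1/2}+\varepsilon^{1/4}+k$.*

**Proof.** (a) Take $w=\max(CN^{-2r/(2r+1)},\sqrt\varepsilon)$. If $w$ is not small, the claim holds on $\mathcal T_0$ by stability. Otherwise use the mesh of Lemma 4.2, which has at most $N$ triangles if $C$ is large.

Let $\tilde u$ and $\tilde\lambda$ be the means of $u^0$ and $\lambda$ on the cells $K\times I_n$. Jensen's inequality gives $R_\delta(\tilde u)\le R_\delta(u^0)$. By (3), $u^0$ is a 1-Lipschitz function of $u_d-p^0/\alpha$. So $u^0$ and $\lambda$ are bounded, and they are uniformly Lipschitz on the cells that do not meet $\Sigma$. It follows that

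$$\|\tilde u-u^0\|_Q^2+|(\lambda,\tilde u-u^0)_Q|=\|\tilde u-u^0\|_Q^2+|(\lambda-\tilde\lambda,\tilde u-u^0)_Q|\lesssim w+k^2.$$

Lemmas 4.2, 2.1 and 2.2 now give $\mathrm{err}_0\lesssim\sqrt w+k$. Applying Lemma 4.2 to $Y$ and $P$, and Lemma 2.2 to $y$ and $p$, bounds the rest of $\mathrm{err}_1$.

(b) Take $h_*=w=\max(C/N,\sqrt\varepsilon)$, again assumed small. Use $\tilde u$ and the continuous linear interpolants of $y_w(t_n)$ and $p_w(t_n)$, which have no jumps. The triangles meeting $\{0\le\psi\le rw\}$ have total area $O(w)$, and on them the interpolants are bounded with gradients $O(1/w)$. Elsewhere the interpolation errors are $O(\sqrt w)$ and the gradients are $O(1)$. Conclude with (8) and Lemma 2.2. ∎

## 5 Examples

In both examples, $\Omega=(-1,1)^2$ and $\beta=(2,3)^T$, as in the second test problem of [22]. We take $y_0=0$, $u_d=0$ and $u_a\le0\le u_b$. Let $\psi=z=\nu\cdot x$, where $\nu$ is a unit vector orthogonal to $\beta$.

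The mesh $\mathcal T_0$ consists of squares of side $1/2$ cut by both diagonals. Triangles are bisected through the hypotenuse, so NVB coincides with the longest edge bisection used in [22]. Condition (M) holds for every refinement, with $x_*=0$.

### 5.1 Example 1: the $L^2$ exponent is attained

Let $b$ be the piecewise linear hat function of $\mathcal T_0$ at the origin, and put

$$y^0=t\,b(x)H(z),\qquad p^0=u^0=0,\qquad f=\mathcal Ly^0,\qquad y_d=y^0.$$

Then (i)–(iv) hold.

Let $\Lambda\ge12r$ be a multiple of $6$, to be fixed below, and let $w$ be a small power of $1/2$. Define

$$h_*=w^{1+\frac1{4r}},\qquad d(z)=\operatorname{dist}(z,\{0,w,\dots,rw\}),\qquad\mu=\min\Big(\frac12,\ h_*+\frac{d(z)}{4\Lambda}\Big).$$

Note that $(h_*/w)^{2r}=\sqrt w$. Extend $\mathcal T_0$ to the plane. Bisect a triangle whenever its hypotenuse is longer than the value of $\mu$ at the midpoint of the hypotenuse. Nested criteria of this kind are used in terrain rendering [15]. Call the resulting mesh $\mathcal T$.

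**Lemma 5.1.** *The mesh $\mathcal T$ is conforming, satisfies $\mu/2\le h_K\le2\mu$ on each $K$, and has $O(\Lambda/h_*)$ triangles in $\Omega$. Let $\rho\in[w,\frac12]$ be a power of $1/2$. The triangles meeting $\{|z|\le\Lambda\rho\}$ have $h_K<\rho$, and their set is invariant under translation by $\rho\beta$. Those meeting $\{\Lambda\rho/4\le|z|\le\Lambda\rho\}$ have $h_K\ge\rho/64$.*

**Proof.** If a triangle has hypotenuse $E$, the hypotenuse of its parent has length $\sqrt2h_E$, and the two midpoints are $h_E/2$ apart. Since $\mu$ has Lipschitz constant at most $1/2$, the criterion passes from a triangle to its parent. Thus both triangles with a given hypotenuse are created and bisected whenever one of them is bisected. This gives conformity.

A triangle of $\mathcal T$ fails the criterion, while its parent, if there is one, meets it. This gives $\mu/2\le h_K\le2\mu$. The other size bounds follow, using $h_*<w/4$, and the count follows by integrating $\mu^{-2}$.

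Translation by $\rho\beta\in\rho\mathbb Z^2$ preserves $\mu$ and the uniform mesh with $h_K=\rho$, together with its descendants. It therefore preserves the set of triangles of $\mathcal T$ with $h_K<\rho$. ∎

The energy argument bounds the consistency error of $S(z/w)$ on this mesh by $w^{1/4}$. The next lemma squares this bound when the test function is a discrete adjoint solution.

**Lemma 5.2.** *One can fix $\Lambda$ so that the following holds for all small $w$. Let $\varphi$ and $F$ be piecewise polynomials of degree $r$ on $\mathcal T$, supported in $\overline\Omega$, with $\|\varphi\|+\|F\|\le1$. Suppose that $c_h(v,\varphi)=(F,v)$ for all piecewise polynomials $v$ of degree $r$, the forms being taken over the plane. Then $\xi_S=(1-\Pi)S(z/w)$ satisfies*

$$|c_h(\xi_S,\varphi)|\lesssim\sqrt w.$$

**Proof.** Constants may depend on $\Lambda$ unless stated otherwise.

*Step 1: Periodization.* For $\rho$ as in Lemma 5.1, put

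$$\varphi_\rho=\rho\sum_{i\in\mathbb Z}\varphi(\cdot+i\rho\beta)$$

on the triangles meeting $\{|z|\le\Lambda\rho\}$, and define $F_\rho$ likewise. For periodic functions, a subscript $\rho$ on a norm or form means that it is taken over one period, with all integrals divided by $\rho$. For $s\le\Lambda\rho$ let

$$D_\rho(s)=\rho^{-1}\sum_{E\cap\{|z|\le s\}\ne\emptyset}\|[\![\varphi_\rho]\!]\|_E^2,\qquad D_\rho=D_\rho(\Lambda\rho),$$

where the sum is over one period.

At each point only $O(1/\rho)$ translates are nonzero, and $c_h(\varphi,\varphi)=(F,\varphi)\le1$. The Cauchy–Schwarz inequality therefore gives $\|\varphi_\rho\|_\rho+\|F_\rho\|_\rho+D_\rho\lesssim1$. Since $\varphi_{\rho/2}$ is the mean of $\varphi_\rho$ and its translate by $\rho\beta/2$,

$$D_{\rho/2}\le D_\rho(\Lambda\rho/2).\tag{13}$$

The pair $(\varphi_\rho,F_\rho)$ satisfies the discrete equation on each triangle meeting $\{|z|\le(\Lambda-1)\rho\}$. Lemma 3.1 applies there, with $\varepsilon=0$ and flow $-\beta$.

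*Step 2: Polynomials in $z$.* Let $\Lambda\rho/4\le s_1<s_2\le(\Lambda-1)\rho$. There are polynomials $\pi^\pm(z)$ of degree at most $r$ such that

$$|\varphi_\rho-\pi^\pm|^2\le C\big(D_\rho(s_2+\rho)-D_\rho(s_1-\rho)+\rho\big)\tag{14}$$

on the triangles meeting $\{s_1\le\pm z\le s_2\}$. Here $C$ depends only on $r$ and $(s_2-s_1)/\rho$.

Indeed, one period of such a slab meets a bounded number of triangles. They have size comparable to $\rho$ and are connected through edges. By (9) and Lemma 3.1, their polynomials differ from one another by at most the square root of the right side of (14). Lemma 3.1 gives the same bound for $\rho\,\beta\cdot\nabla$ applied to any one of them. Take for $\pi^\pm$ the restriction of that polynomial to a line orthogonal to $\beta$ within the period.

Write $\pi_\rho^\pm$ for the polynomials belonging to the full range $s_1=\Lambda\rho/4$, $s_2=(\Lambda-1)\rho$. Put

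$$A_\rho=\max_\pm\|\pi_\rho^\pm\|_{L^\infty(-\Lambda\rho,\Lambda\rho)},\qquad A=1+\max_\rho A_\rho.$$

The ranges for $\rho$ and $\rho/2$ overlap in an interval of length at least $\Lambda\rho/8$. Averaging along $\beta$ leaves $\pi_\rho^\pm$ unchanged. Comparing the polynomials on the overlap, we find

$$A_{\rho/2}\le A_\rho+C(D_\rho+\rho)^{1/2},\qquad A_{1/2}\lesssim1.\tag{15}$$

The last bound follows from (14) and Step 1.

*Step 3: An $L^2$ bound.* We claim that, on the strip $\{|z|\le(\Lambda-1)\rho\}$,

$$\|\varphi_\rho\|_\rho^2\lesssim\rho A^2+\sqrt\rho\,(D_\rho+\rho).\tag{16}$$

From a point $x$ with coordinate $z$, move orthogonally to $\beta$ to the boundary of the strip, increasing $z$ if $z\ge0$ and decreasing it otherwise. Let the path cross the edges $E$ at $z_E$. By (9) and (14), for almost every $x$,

$$|\varphi_\rho(x)|^2\lesssim A^2+\Big(\sum_E\big(1+|z_E-z|/h_E\big)^{2r}\Big)\sum_Ej_E^2.$$

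By the definition of $\mu$, such a line crosses $O(1)$ edges of each dyadic size.

If $z\notin[0,rw]$, then $|z_E-z|\le d(z_E)\lesssim h_E$ and $h_E\gtrsim d(z)$. The first sum is then $\lesssim1+|\log d(z)|$. If $z\in[0,rw]$, then $|z_E-z|\le rw+d(z_E)$, and the first sum is $\lesssim|\log h_*|+(w/h_*)^{2r}\lesssim w^{-1/2}$. The integral of these bounds over $z$ is

$$\lesssim\rho(1+|\log\rho|)+\sqrt w\lesssim\sqrt\rho.$$

Extend the second sum to all edges that the line crosses in the strip. Its mean over the lines of one period is $\lesssim\rho^{-1}\sum_Eh_Ej_E^2\lesssim D_\rho+\rho$, by Lemma 3.1. This proves (16).

*Step 4: Decay towards the layer.* Let $\Lambda\rho/2\le s\le(\Lambda-2)\rho$. Take $\pi^\pm$ from (14) with $s_1=s$ and $s_2=s+\rho$, so that the constant there is independent of $\Lambda$. Comparison with $\pi_\rho^\pm$ shows that $|\pi^\pm|\lesssim A$ on $[-\Lambda\rho,\Lambda\rho]$.

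The polynomials $(z-iw)^r$, $i=0,\dots,r$, form a basis of the polynomials of degree $r$. So there is a spline

$$\omega(z)=\pi^-(z)+\sum_{i=0}^rc_i(z-iw)_+^r,\qquad|c_i|\lesssim Aw^{-r},$$

that equals $\pi^+$ for $z\ge rw$. The function $\xi_\omega=\omega-\Pi\omega$ vanishes except on the triangles meeting a line $z=iw$. There are $O(\rho/h_*)$ of these per period, and on them $|\xi_\omega|\lesssim A(h_*/w)^r$. Thus

$$\rho^{-1}\sum_K\|\xi_\omega\|_{\partial K}^2\lesssim A^2\sqrt w.\tag{17}$$

Split $\varphi_\rho-\Pi\omega=v+v'$, where $v$ is the part on the triangles meeting $\{|z|\le s\}$. Since $\omega$ is continuous and constant along $\beta$, we have $c_h(v,\omega)_\rho=0$. Therefore

$$c_h(v,v)_\rho=(F_\rho,v)_\rho+c_h(v,\xi_\omega)_\rho-c_h(v,v')_\rho.$$

The left side is equivalent to $\rho^{-1}\sum_E\|[\![v]\!]\|_E^2$, with absolute constants. We bound the three terms on the right.

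* By (16) and $|\omega|\lesssim A$, the first is $\lesssim\sqrt\rho A+\rho^{1/4}D_\rho^{1/2}$.
* In the second, the volume term in the first form of (5) vanishes by orthogonality. By (17), the rest is $\lesssim Aw^{1/4}c_h(v,v)_\rho^{1/2}$.
* The third involves only the edges between the two sets of triangles. The adjacent triangles meet $\{s\le|z|\le s+\rho\}$, and $\Pi\omega=\pi^\pm$ on them. So (14) bounds this term by $C(D_\rho(s+2\rho)-D_\rho(s-\rho)+\rho)$, with $C$ independent of $\Lambda$.

On the edges counted in $D_\rho(s)$ we have $[\![\varphi_\rho]\!]=[\![v]\!]-[\![\xi_\omega]\!]$. Young's inequality and (17) now give

$$D_\rho(s-\rho)\le D_\rho(s)\le C_1\big(D_\rho(s+2\rho)-D_\rho(s-\rho)\big)+C\,\Theta,$$

where $\Theta=\sqrt wA^2+\sqrt\rho A+\rho^{1/4}D_\rho^{1/2}$ and $C_1$ is independent of $\Lambda$. With $\vartheta=C_1/(1+C_1)<1$, this implies

$$D_\rho(s-\rho)\le\vartheta D_\rho(s+2\rho)+C\Theta.$$

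Fix $\Lambda$ so that $\vartheta^{\Lambda/6}\le1/4$. Iterating $\Lambda/6$ times gives $D_\rho(\Lambda\rho/2)\le\frac14D_\rho+C\Theta$. By (13) and Young's inequality,

$$D_{\rho/2}\le\tfrac12D_\rho+C\big(\sqrt wA^2+\sqrt\rho A\big)\qquad(\rho\ge2w).\tag{18}$$

*Step 5: Conclusion.* Since $D_{1/2}\lesssim1$, (18) yields $D_\rho\lesssim\sqrt wA^2+\sqrt\rho A$ for all $\rho\ge w$. Summing (15) over the dyadic scales then gives

$$A\lesssim1+w^{1/4}|\log w|\,A+A^{1/2}.$$

For small $w$ it follows that $A\lesssim1$, and so $D_w\lesssim\sqrt w$.

The function $\xi_S$ has period $w\beta$ and is orthogonal to the piecewise polynomials. It satisfies (17) with $\rho=w$ and $A=1$. By the second form of (5), with the sum taken over one period,

$$|c_h(\xi_S,\varphi)|=\Big|w^{-1}\sum_E\int_E\xi_S^{\rm up}\,\beta\cdot[\![\varphi_w]\!]\Big|\lesssim w^{1/4}D_w^{1/2}\lesssim\sqrt w.\qquad∎$$

**Theorem 5.3.** *In Example 1, let $N$ be sufficiently large, $\varepsilon\le N^{-2}$ and $k\le N^{-1/2}$. Then*

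$$N^{-\frac{2r}{4r+1}}\lesssim\min_{\#\mathcal T\le N}\mathrm{err}_0\lesssim N^{-\frac{2r}{4r+1}},$$

*where the minimum is taken over the NVB refinements of $\mathcal T_0$.*

**Proof.** The lower bound follows from Theorem 3.4, since $\varepsilon^{1/4}\le N^{-1/2}$.

For the upper bound, choose $w$ so that $h_*$ is comparable to $1/N$ and the mesh of Lemma 5.1 has at most $N$ triangles in $\Omega$. Then $\sqrt w$ is comparable to $N^{-2r/(4r+1)}$. Also $k\lesssim\sqrt w$ and $\sqrt\varepsilon\lesssim h_*$.

In Lemma 2.1 we have $p'=p^0=0$ and may take $\tilde u=0$. In view of Lemma 2.2, it suffices to treat the discrete state $Z$ with source $f$. By (8), we need only show that $\|e\|_Q\lesssim\sqrt w$, where

$$e_n=Z_n-t_n\Pi(bS_w),\qquad S_w=S(z/w).$$

Identity (12) holds with $\|\varrho\|_Q\lesssim\sqrt w$ and $\xi_n=t_n\xi$, where $\xi=(1-\Pi)(bS_w)$.

Assume $e\ne0$. Let $\phi$ solve the discrete adjoint equation with source $e/\|e\|_Q$, and put $\bar\phi=\sum_nk_nt_n\phi_n$. By (7), $\|\phi\|_Q+\|\bar\phi\|+|\bar\phi|_h\lesssim1$. Testing (12) with $\phi_n$ and summing gives

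$$\|e\|_Q=(\varrho,\phi)_Q-\varepsilon d_h(\Pi(bS_w),\bar\phi)+c_h(\xi,\bar\phi).\tag{19}$$

The first two terms are $\lesssim\sqrt w+\sqrt{\varepsilon/w}\lesssim\sqrt w$.

Multiply the adjoint equation by $t_n$ and sum. Since $\sum_nt_n(\phi_n-\phi_{n+1})=\sum_nk_n\phi_n$, we obtain $|a_h(v,\bar\phi)|\lesssim\|v\|$ on $V_h$. An inverse inequality gives $\varepsilon|d_h(v,\bar\phi)|\lesssim\sqrt\varepsilon\,h_*^{-1}\|v\|\lesssim\|v\|$. Hence $|c_h(v,\bar\phi)|\lesssim\|v\|$.

Let $\hat b$ be the elementwise mean of $b$, and put $\varphi=\hat b\bar\phi$. The jumps of $\hat b$ are $O(h_E)$. So, for piecewise Lipschitz $v$,

$$\begin{aligned}|c_h(\hat bv,\bar\phi)-c_h(v,\varphi)|&=\Big|\sum_K\int_{\partial K^-}\beta\cdot n\,(\hat b^e-\hat b)\,v^e\bar\phi\Big|\\&\lesssim\Big(\sum_Kh_K\|v\|_{\partial K}^2\Big)^{1/2}.\end{aligned}\tag{20}$$

In particular $|c_h(v,\varphi)|\lesssim\|v\|$ on $V_h$. As $\varphi$ vanishes outside $[-\frac12,\frac12]^2$, a fixed multiple of its extension by zero satisfies the hypotheses of Lemma 5.2. That lemma and (20) with $v=\xi_S$ give

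$$|c_h(\hat b\xi_S,\bar\phi)|\lesssim\sqrt w+h_*^{1/2}w^{1/4}\lesssim\sqrt w.$$

It remains to treat $\xi-\hat b\xi_S=(1-\Pi)((b-\hat b)S_w)$. Since $b$ is piecewise linear, this function vanishes on the triangles that do not meet $\{0\le z\le rw\}$. It is $O(h_K)$ on the others, which have diameter $O(w)$ and total area $O(w)$. It is also orthogonal to $V_h$. Thus (5) gives $|c_h(\xi-\hat b\xi_S,\bar\phi)|\lesssim w$. Inserting these bounds in (19) completes the proof. ∎

### 5.2 Example 2: failure of uniform rate optimality

Let $b\in C_c^\infty(\Omega)$ with $b(0)\ne0$. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put

$$y=t\,b(x)\,\chi(z/\sqrt\varepsilon),\qquad f=\mathcal Ly-\varepsilon\Delta y,\qquad y_d=y.$$

The optimal triple is $(y,0,0)$. Since $\|\varepsilon\Delta y\|_Q\lesssim\varepsilon^{1/4}$, assumptions (i)–(v) hold with $y^0=t\,bH(z)$ and $p^0=u^0=0$.

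**Corollary 5.4.** *In Example 2, for all $\varepsilon\in(0,1]$ and $N\ge\#\mathcal T_0$, the optimal triple can be approximated on an NVB mesh of at most $N$ triangles with energy error $\lesssim N^{-1/2}+k$.*

*On the other hand, let $\mathcal T_0,\mathcal T_1,\dots$ be any NVB meshes, possibly depending on $\varepsilon$, with $\#\mathcal T_\ell\to\infty$ and $\#\mathcal T_{\ell+1}\lesssim\#\mathcal T_\ell$. For small $\varepsilon$ and arbitrary time grids,*

$$\sup_\ell\,(\#\mathcal T_\ell)^{1/2}\,\mathrm{err}_0\gtrsim\varepsilon^{-\frac1{16r}},\qquad\sup_\ell\,(\#\mathcal T_\ell)^{1/2}\,\mathrm{err}_1\gtrsim\varepsilon^{-\frac1{8r}}.$$

**Proof.** For $N\le\varepsilon^{-1/2}$ the first claim is Theorem 4.3(b). For larger $N$, refine the triangles meeting $\{0\le z\le\sqrt\varepsilon\}$ to size $h=\varepsilon^{1/4}N^{-1/2}\le\sqrt\varepsilon$, and all others to size $N^{-1/2}$. This takes $O(N)$ triangles. The squared energy error of linear interpolation in space is

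$$\lesssim(h^4+\varepsilon h^2)\,\varepsilon^{-3/2}+N^{-1}\lesssim N^{-1}.$$

Freezing time on each $I_n$ adds $O(k)$, and rescaling $N$ gives the first claim.

For the second claim, pick a mesh of the sequence whose cardinality is comparable to, and at most, $c\,\varepsilon^{-(4r+1)/(8r)}$, with $c$ small. Theorem 3.4 gives $\mathrm{err}_0\gtrsim\varepsilon^{1/4}$ on this mesh, which is the first bound. The cardinality $c\,\varepsilon^{-(2r+1)/(4r)}$ gives the second. ∎

## 6 Conclusions

For a layer along a streamline, the upwind DG scheme on unfitted meshes cannot match best approximation uniformly in the diffusion. The obstruction lies in the scheme, so a better estimator or marking rule cannot remove it. The exponent $r/(2r+1)$ is exact in the energy norm for all piecewise smooth limits covered by our assumptions. The exponent $2r/(4r+1)$ bounds the $L^2$ rate for the whole class and is attained in Example 1. Both tend to $1/2$ as the degree grows.

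We have not shown that the $L^2$ exponent is attained for general smooth amplitudes, or that an a posteriori loop finds the meshes constructed here. Limit solutions that violate the boundary conditions, moving fronts, and meshes that change in time are also outside the analysis.
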